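\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\CP}{C_{\mathrm{PIR}}}
\allowdisplaybreaks

\begin{document}

\title{Deceptive Information Retrieval\\ from Databases with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deceptive information retrieval (DIR), a user downloads one of $K$ files from $N$ non-colluding databases, and sends dummy queries so that their maximum a posteriori predictions of the required file are wrong. Vithana and Ulukus introduced DIR for databases that forget every query, and left open the case of databases that keep all queries and time stamps. We study this case for independent uniform requirements that arrive as a Poisson process and are not known in advance, with each dummy query standing for the latest requirement. A retrieval is deceived with margin $\epsilon>0$ if some file is at least $e^\epsilon$ times as likely, a posteriori, as the required one. Without memory, any margin can be enforced at every retrieval. With memory, this is possible if and only if $e^\epsilon\leq K-1$, however much the user downloads. Above this threshold, we find the optimal fraction of deceived retrievals in closed form. We also obtain exact capacities for \emph{undetectable} schemes, whose log at each database is distributed exactly as that of an honest user of private information retrieval (PIR). For the original deception metric $d$, the capacity is $\frac{K-1}{K-1+Kd}$ times the PIR capacity. This holds for $0\leq d<\frac1K$ and, if $K\geq3$, also for $d=\frac1K$, where the prediction is wrong at every retrieval. The capacity of deceiving every retrieval with margin $0<\epsilon\leq\ln(K-1)$ is $1-\frac{e^\epsilon}{K}$ times the PIR capacity. Finally, if a dummy query may stand for any of the last $m$ requirements, the threshold on $e^\epsilon$ lies between $K^m-(K-1)^m$ and $K^m-1$.
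\end{abstract}

\section{Introduction}

A user who asks a database for a file normally reveals which file it needs. Private information retrieval (PIR) \cite{original,PIR} removes this leak at the price of extra downloads. With $K$ equally likely files, the best guess of a database is then wrong with probability $1-\frac1K$. Weakly private retrieval \cite{leaky,weak} accepts a smaller error probability in return for a smaller download. Deceptive information retrieval (DIR), introduced by Vithana and Ulukus \cite{DIR}, asks for a larger one, namely $1-\frac1K+d$ with $d>0$. The user sends a \emph{real} query when it needs a file and \emph{dummy} queries later. The databases predict from the statistics of all queries together, and are misled at the times that matter to the user. The scheme of \cite{DIR} achieves every $d<\frac{(K-1)(N-1)}{K(N^K-N)}$ with $N$ databases. This range is exponentially small in $K$, whereas a prediction that is always wrong corresponds to $d=\frac1K$.

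The analysis in \cite{DIR} assumes that a database remembers only the current query. Its authors pose the extension in which the databases keep all queries with their time stamps, and in which this log must not reveal that two types of queries exist. The extension is essential to DIR, since the deception takes place over time and a log is cheap to keep. It also changes the problem. A dummy query misleads a database by pointing to the true requirement at a harmless moment, and a database with memory retains that information.

In this work, we treat this extension for independent uniform requirements with Poisson arrivals, where a dummy query stands for the latest requirement. We first find that, for $K\geq3$, a database with memory can still be made wrong at every retrieval. This is possible with a log that is distributed exactly as that of an honest PIR user, and we determine the capacity of such schemes. We then ask how \emph{confidently} wrong the database can be made. As in \cite{DIR}, we measure confidence by the ratio $e^\epsilon$ between the posterior probabilities of the predicted file and the required file. Here memory sets a limit that no amount of downloading overcomes. Every retrieval can be deceived with a ratio $e^\epsilon>1$ if and only if $e^\epsilon\leq K-1$, and for larger ratios we determine the optimal amount of deception exactly. A finite limit remains when dummy queries may stand for any fixed number of recent requirements.

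The reason for the limit is as follows. Let requirements arrive at rate $1$, so that those for file $k$ arrive at rate $\frac1K$. Suppose that each of the latter is hidden among queries after which file $k$ has posterior at most $x$. Such queries must then occur at rate at least $\frac1{Kx}$, whatever the past. If $x<\frac1K$, they occur faster than the requirement is renewed. They are then unable to account for the event that the user simply continues to require file $k$ for a long time.

Dummy queries have been used to mask user profiles \cite{forgery}, and retrieval from a server that observes a sequence of queries has been studied as ON-OFF privacy \cite{onoff}. Both aim at privacy rather than at wrong predictions. Our notion of undetectability is perfect steganographic security \cite{cachin} with PIR as the cover; see \cite{covert} for covert insertion into Poisson traffic. Our schemes are designed by choosing the posteriors of the database. This idea comes from Bayesian persuasion \cite{KG} and its dynamic versions with a Markov state \cite{ely,RSV,twostates}. The present problem differs in that the user is rewarded only at the hidden times at which the state is redrawn, and it is this feature that produces the threshold. We know of no earlier results on DIR from databases with memory.

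\section{Problem Formulation and System Model}\label{model}

There are $N$ non-colluding databases. Each stores the current versions of $K\geq2$ independent files, which consist of $L$ uniform symbols of a finite field. As in \cite{DIR}, versions at different times are independent, queries are independent of the files, and an answer is a function of the query and the current files. We write $[K]=\{1,\dotsc,K\}$.

Requirements arrive at the points $T_1<T_2<\dotsb$ of a Poisson process of rate $1$. The file required at $T_i$ has index $\theta_i$, and $\theta_0$ is the requirement in force at time $0$. The indices are independent and uniform on $[K]$, and are independent of the arrival times.

The user queries the databases at times $0<S_1<S_2<\dotsb$, which include every $T_i$. We set $S_0=0$. The query at $T_i$ is \emph{real}, and its answers must determine the current version of file $\theta_i$. We call this a \emph{retrieval}. All other queries are \emph{dummy}. As in \cite{DIR}, a query to a database may be the null query, which requests nothing.

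A \emph{scheme} may choose the times and the contents of the queries in any causal, randomized and history-dependent manner. Formally, the requirements and queries are adapted to a filtration that represents the user's knowledge, and the requirements after time $t$ are independent of the knowledge at time $t$. The expected number of queries in a bounded interval is finite.

The \emph{label} $\Theta_n$ of the $n$th query is the requirement that it stands for. Except in Theorem~\ref{thm:window}, this is the latest requirement, i.e., $\Theta_n=\theta_i$ when $T_i\leq S_n<T_{i+1}$, where $T_0=0$. Fix a database, and let $Q_n$ be the $n$th query that it receives. Its \emph{log} and its posterior are
\begin{align}
\Hc_n=(S_1,Q_1,\dotsc,S_n,Q_n),\qquad \mu_n(k)=P(\Theta_n=k\mid\Hc_n),
\end{align}
and $\mu_0$ is uniform. After each query, the database predicts a maximizer of $\mu_n$, breaking ties uniformly at random. This is the maximum a posteriori (MAP) rule of \cite{DIR}, with the current query replaced by the whole log. In particular, the database uses the exact joint law of the labels and the log, but is not told which queries are real.

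\begin{definition}[margin]
Let $\epsilon>0$. The retrieval at time $T_i=S_n$ is \emph{deceived with margin $\epsilon$} if
\begin{align}
\max_k\mu_n(k)\geq e^\epsilon\mu_n(\theta_i).
\end{align}
It is deceived with margin $0$ if the prediction differs from $\theta_i$. A retrieval that is not deceived is said to \emph{fail}.
\end{definition}

We write $\gamma=e^\epsilon$ throughout. The error probability and the amount of deception are
\begin{align}
P_e(\epsilon)&=\liminf_{t\to\infty}\frac1t\,\E\big[\#\{\text{retrievals in $(0,t]$ deceived with margin $\epsilon$}\}\big],\\
D(\epsilon)&=P_e(\epsilon)-\Big(1-\frac1K\Big),
\end{align}
evaluated at the least deceived database. Thus $D(0)$ is the metric of \cite{DIR}. We call $D(\epsilon)=\frac1K$ \emph{perfect deception}. The download cost is the upper limit, as $t\to\infty$, of the expected number of symbols downloaded in $(0,t]$ divided by $tL$. The \emph{rate} is its reciprocal. As usual, $L$ may be chosen freely and the upload is unrestricted.

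A PIR scheme retrieves any file with one query per database, and the law of each database's query does not depend on that file. Sun and Jafar \cite{PIR} proved that the expected download of a PIR scheme is at least $L/\CP$, where
\begin{align}
\CP=\Big(1+\frac1N+\dotsb+\frac1{N^{K-1}}\Big)^{-1},
\end{align}
and that equality is attained with zero error for $L=N^K$.

\begin{definition}[undetectable scheme]
A scheme is \emph{undetectable} if there are a PIR scheme and a number $\rho$ with the following properties. The times $S_n$ form a Poisson process of rate $\rho$. The queries received by each database are independent copies of its query in the PIR scheme, are independent of the times, and are answered as in the PIR scheme. The \emph{capacity} $C(d,\epsilon)$ is the supremum of the rates of undetectable schemes with $D(\epsilon)\geq d$.
\end{definition}

No test on a database's log, of any length, distinguishes the user of an undetectable scheme from a PIR user who sends no dummy queries.

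\section{Main Results}

The first result concerns all schemes, whether undetectable or not, at any download cost.

\begin{theorem}\label{thm:limit}
Let $\epsilon>0$. In the model of Section~\ref{model}, for every $N$, the supremum of $D(\epsilon)$ over all schemes is
\begin{align}\label{dmax}
d_{\max}(\epsilon)=
\begin{cases}
\dfrac1K,&\gamma\leq K-1,\\[3mm]
\dfrac1{K(1+A)},&\gamma>K-1,
\end{cases}
\qquad
A=\frac{\gamma+1-K}{K-1}\Big(\frac{\gamma}{\gamma+1}\Big)^{\frac{\gamma+1}{\gamma+1-K}}.
\end{align}
The supremum over undetectable schemes of positive rate is the same. If $\gamma\leq K-1$, one such scheme deceives every retrieval with probability one.
\end{theorem}

\begin{theorem}\label{thm:cap}
In the model of Section~\ref{model}, the capacity of undetectable schemes satisfies the following.
\begin{enumerate}
\item[(a)] If $\epsilon\geq0$, $0\leq d\leq\frac{K-1}{K(K-1+\gamma)}$ and $d<\frac12$, then
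\begin{align}\label{capa}
C(d,\epsilon)=\frac{K(K-1)}{(K-1+\gamma)(K-1+Kd)}\,\CP.
\end{align}
In particular, $C(d,0)=\frac{K-1}{K-1+Kd}\CP$ for all $0\leq d\leq\frac1K$, except possibly when $K=2$ and $d=\frac12$.
\item[(b)] If $1<\gamma\leq K-1$, then
\begin{align}\label{capb}
C\Big(\frac1K,\epsilon\Big)=\Big(1-\frac\gamma K\Big)\CP.
\end{align}
\end{enumerate}
\end{theorem}

The last result allows a dummy query to be sent after newer requirements have arrived. In the model with \emph{window $m$}, the user may give a dummy query any of the last $m$ requirements as its label. A real query still has the label $\theta_i$. The initial requirements $\theta_{1-m},\dotsc,\theta_0$ are independent and uniform. The model of Section~\ref{model} is the case $m=1$.

\begin{theorem}\label{thm:window}
Consider the model with window $m\geq1$. If $x>K^{-m}$, an undetectable scheme keeps the posterior of the required file at or below $x$ at every retrieval. If $x<K^{-m}$, this posterior exceeds $x$ at a positive long-run fraction of the retrievals, under every scheme. Moreover, perfect deception with margin $\epsilon>0$ is achievable if $\gamma<K^m-(K-1)^m$, and is impossible if $\gamma>K^m-1$.
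\end{theorem}

\begin{remark}
The limit in Theorem~\ref{thm:limit} is due to memory alone. Let a fraction $\frac{K-1}{K-1+\gamma}$ of the queries be real, and let every query be a PIR query. Append its label to each dummy query, and a uniformly chosen wrong index to each real query. Given only the current query, the appended index is $\gamma$ times as likely as any other. Hence a database without memory can be perfectly deceived with any margin.
\end{remark}

\begin{remark}
For $K=2$, no positive margin allows perfect deception. For example, $\gamma=2$ gives $A=\frac8{27}$ and an optimal error probability of $\frac{31}{35}$. For every $K$, the loss $\frac1K-d_{\max}$ vanishes faster than any power of $\gamma-(K-1)$ at the threshold, and $d_{\max}\sim(1-\frac1K)/\gamma$ as $\gamma\to\infty$. The rate of perfect deception does not vanish at the threshold: for $K\geq3$, it equals $\CP/K$ there.
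\end{remark}

\begin{remark}
For $N=K=3$, the scheme of \cite{DIR} requires $d<\frac1{18}$, while Theorem~\ref{thm:cap} gives $C(\frac13,0)=\frac6{13}$. In general, $C(d,0)$ exceeds the rate in \cite{DIR} for every $d>0$ that the latter covers. Indeed, the download cost there is at least $(1+\E[M])/\CP$, where $M$ is the number of dummy queries per requirement. Jensen's inequality, applied to the value of $\E[\frac1{M+1}]$ prescribed there, gives $\E[M]>\frac{2Kd}{K-1}$.
\end{remark}

\begin{remark}\label{rem:timing}
It is suggested in \cite{DIR} that the dummy queries be hidden by a suitable choice of their times. In the model of Section~\ref{model}, this does not suffice for the query tables of \cite{DIR}. Any timing that produces a Poisson log with independent and identically distributed (i.i.d.) queries, independent of the times, has $D(0)\leq0$. We prove this in Section~\ref{sec:timing}. Our schemes instead adapt the \emph{contents} of the queries to the log.
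\end{remark}

\section{DIR Schemes}\label{schemes}

All our schemes have a common form, with a parameter $\alpha\in(0,1)$. Dummy queries are sent at the points of an independent Poisson process of rate $\frac{1-\alpha}{\alpha}$. The query times are then Poisson with rate $\frac1\alpha$, and each query is real with probability $\alpha$, independently of the others and of the times. At the $n$th query, the user proceeds as follows.

\begin{enumerate}
\item \textbf{Hint:} It draws a \emph{hint} $V_n\in[K]$ by a rule that does not involve the times. The schemes differ in this rule.
\item \textbf{Tag:} It divides $[0,1)$ into $K$ consecutive intervals of lengths $P(V_n=v\mid V_1,\dotsc,V_{n-1})$, $v\in[K]$, and draws a \emph{tag} uniformly from the interval of $V_n$. If the hints are already i.i.d., it uses the hint itself as the tag.
\item \textbf{Query:} It runs the PIR scheme of \cite{PIR} for file $\Theta_n$ with fresh randomness, and attaches the same tag to all $N$ queries.
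\end{enumerate}

The second step is the standard randomized probability integral transform.

\begin{lemma}\label{lem:form}
Every scheme of this form is undetectable and has rate $\alpha\CP$. The posterior at each database is $\mu_n(k)=P(\Theta_n=k\mid V_1,\dotsc,V_n)$.
\end{lemma}

\begin{proof}
The law of a PIR query does not depend on the label. Hence the PIR queries at one database are i.i.d. and independent of the times, types, labels and tags. The times are independent of the types, labels and tags as well. The tags determine the hints recursively, and given the hints they are independent of the labels. This proves the formula for $\mu_n$. The tags are i.i.d., since a tag drawn from the intervals is uniform on $[0,1)$ given the earlier tags. A PIR scheme with an independent tag attached is again a PIR scheme, so the scheme is undetectable. Finally, queries are sent at rate $\frac1\alpha$, and each costs $L/\CP$ symbols.
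\end{proof}

To analyze one query, we condition on the earlier hints and write $\mu$ and $\mu'$ for the posteriors before and after it. For $m=1$ and each $\ell\in[K]$,
\begin{align}\label{step}
P(\text{real},\Theta_n=\ell)=\frac\alpha K,\qquad P(\text{dummy},\Theta_n=\ell)=(1-\alpha)\mu(\ell).
\end{align}
A rule for the hint divides these $2K$ masses among the $K$ hints. We begin with two examples.

\subsection{Example 1: Three Files, $\epsilon=0$}

Let $K=3$ and $\alpha=\frac12$. A real query takes one of the two wrong indices as its hint, with equal probabilities. A dummy query with label $\ell$ takes the hint $\ell$ with probability $\frac1{4\mu(\ell)}$, and otherwise takes a uniform hint. By \eqref{step}, each hint $v$ has probability $\frac13$ and leads to
\begin{align}
\mu'(\ell)=\frac12\mu(\ell)+\frac18+\frac18\ind\{\ell=v\}.
\end{align}
Thus $\mu(\ell)\geq\frac14$ always holds, and the rule is valid. The weight of a hint in the posterior is halved at each later query, so the latest hint outweighs all earlier ones together. The database therefore predicts the latest hint, which is wrong at every retrieval.

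\subsection{Example 2: Three Files at the Threshold, $e^\epsilon=2$}

Let $K=3$ and $\alpha=\frac13$, and suppose that $\mu=(\frac23,a,b)$, where $a+b=\frac13$. A dummy query takes its label as its hint. A real query for file $2$ or $3$ takes the hint $1$. A real query for file $1$ takes the hint $2$ or $3$, with probabilities $3a$ and $3b$. Table~\ref{tab} gives the resulting joint law.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
hint & $\Theta_n=1$ & $\Theta_n=2$ & $\Theta_n=3$\\ \hline
$1$ & $4/9$ (dummy) & $1/9$ (real) & $1/9$ (real)\\ \hline
$2$ & $a/3$ (real) & $2a/3$ (dummy) & $0$\\ \hline
$3$ & $b/3$ (real) & $0$ & $2b/3$ (dummy)\\ \hline
\end{tabular}
\caption{Joint probabilities of the hint and the label in Example~2.}
\label{tab}
\end{table}

In every row, the hinted file has posterior $\frac23$, so the construction can be repeated after relabeling. Every retrieval is deceived with $e^\epsilon=2$. By Theorem~\ref{thm:limit}, no scheme achieves this with a larger ratio.

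\subsection{Generalized DIR Schemes for Arbitrary $N$ and $K$}

\paragraph{Scheme A (Theorem~\ref{thm:cap}(a), $\epsilon=0$).}
Let $\delta=\frac{Kd}{K-1}$. The assumptions on $d$ give $\delta<1$. Choose $\alpha\in[\frac12,\frac1{1+\delta})$, and put $c=\alpha(1+\delta)<1$. A real query with label $\ell$ takes the hint $v$ with probability $\frac{1+\delta}K-\delta\ind\{v=\ell\}$, which equals $\frac1K-d$ for $v=\ell$. A dummy query with label $\ell$ takes the hint $\ell$ with probability $\frac c{K\mu(\ell)}$, and otherwise takes a uniform hint. By \eqref{step},
\begin{align}\label{schemeA}
K\,P(V_n=v,\Theta_n=\ell)=(1-\alpha)\mu(\ell)+\alpha\Big(\frac cK+(1-c)\ind\{\ell=v\}\Big).
\end{align}
The right side sums to $1$ over $\ell$. Hence the hints are i.i.d. uniform, and the right side is $\mu'(\ell)$. By induction, $\mu(\ell)\geq\frac cK$, so the rule is valid. Iterating \eqref{schemeA} shows that, up to a term that does not depend on $\ell$, the posterior $\mu_n(\ell)$ equals
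\begin{align}
\alpha(1-c)\sum_{j=1}^n(1-\alpha)^{n-j}\ind\{V_j=\ell\}.
\end{align}
Since $1-\alpha\leq\frac12$, the unique maximizer is $V_n$. Therefore $D(0)=d$. Letting $\alpha\uparrow\frac1{1+\delta}$ gives the rate in \eqref{capa}.

Note that $V_n$ is the MAP prediction for every value of the log. It is thus also the MAP prediction from any part of the log that contains the current query. Scheme~A therefore deceives databases with any amount of memory, and its tag is a single index.

\paragraph{Scheme B (Theorem~\ref{thm:cap}(a), $\epsilon>0$).}
Let $w=\frac1{K-1+\gamma}$ and $\alpha=\frac{K(K-1)w}{K-1+Kd}<1$. The condition $d\leq\frac{(K-1)w}K$ is equivalent to $\alpha\geq\frac K{K+\gamma}$. We keep the posterior equal to $\gamma w$ on the latest hint and to $w$ on every other file. Put $q(v)=\frac\alpha K+(1-\alpha)\ind\{v=V_{n-1}\}$, with $q(v)=\frac1K$ for $n=1$. Then \eqref{step} gives
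\begin{align}\label{priorB}
P(\Theta_n=\ell)=w+(\gamma-1)w\,q(\ell).
\end{align}
A dummy query takes its label as its hint. A real query with label $\ell$ takes each hint $v\neq\ell$ with probability $Kwq(v)/\alpha$, and otherwise takes the hint $\ell$. This is valid, since the probabilities for $v\neq\ell$ sum to at most $(K-\alpha)w/\alpha\leq1$.

We obtain $P(V_n=v,\Theta_n=\ell)=wq(v)$ for $v\neq\ell$. Subtracting these from \eqref{priorB} gives $P(V_n=\ell,\Theta_n=\ell)=\gamma wq(\ell)$. The posterior thus keeps its form, and each query is a deceived retrieval with probability $(K-1)w$. Hence $P_e(\epsilon)=(K-1)w/\alpha=1-\frac1K+d$, at the rate in \eqref{capa}.

\paragraph{Scheme C (Theorems~\ref{thm:limit} and~\ref{thm:cap}(b), $1<\gamma\leq K-1$).}
Here $K\geq3$. Let $r=K-\gamma\in[1,K-1)$ and $\alpha=\frac rK$. Suppose that we have a matrix $Z$ with entries in $[0,1]$ and zero diagonal, such that
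\begin{align}\label{Z}
\sum_\ell Z_{v\ell}=r\quad\text{for all }v,\qquad \sum_v\mu(v)Z_{v\ell}=\alpha\quad\text{for all }\ell.
\end{align}
A dummy query takes its label as its hint. A real query with label $\ell$ takes the hint $v$ with probability $\mu(v)Z_{v\ell}/\alpha$. By \eqref{step} and \eqref{Z}, the hint $v$ has probability $\mu(v)$ and leads to
\begin{align}\label{postC}
\mu'(v)=\frac\gamma K,\qquad \mu'(\ell)=\frac{Z_{v\ell}}K\leq\frac1K\quad(\ell\neq v).
\end{align}
The hint of a real query is never its label, so every retrieval is deceived with margin $\epsilon$.

It remains to find $Z$. For the first query, $\mu$ is uniform, and we set all off-diagonal entries to $\frac r{K-1}$. Afterwards, by \eqref{postC}, some file $g$ has $\mu(g)=\frac\gamma K$, and $\mu(\ell)\leq\frac1K$ for $\ell\neq g$. Let $z=\frac{r-1}{K-2}\in[0,1]$. For distinct $v,\ell\neq g$, set
\begin{align}
Z_{vg}=1,\qquad Z_{v\ell}=z,\qquad Z_{g\ell}=\frac{r-z(r-K\mu(\ell))}{\gamma}.
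\end{align}
The column conditions in \eqref{Z} hold because $\sum_{v\neq g}\mu(v)=\alpha$. Each row $v\neq g$ sums to $1+(K-2)z=r$. The $\mu$-average of the row sums is $K\alpha=r$, so row $g$ sums to $r$ as well. Finally,
\begin{align}
0\leq r(1-z)\leq\gamma Z_{g\ell}\leq r-z(r-1)=1+z(\gamma-1)\leq\gamma.
\end{align}
This gives perfect deception at the rate in \eqref{capb}.

\paragraph{Scheme D (Theorem~\ref{thm:limit}, $\gamma>K-1$).}
Define
\begin{align}\label{consts}
x=\frac1{\gamma+1},\qquad y=\frac\gamma{\gamma+1},\qquad \kappa=\frac{\gamma+1}K>1,\qquad t_*=\frac{\ln(1/y)}{\kappa-1},
\end{align}
so that $A=\frac{\gamma+1-K}{K-1}e^{-\kappa t_*}$. We take $\alpha$ small. The scheme announces changes of the requirement with a delay, in the spirit of \cite{ely}, and uses these announcements to hide retrievals of the currently predicted file.

The first hint is the label. Afterwards, let $g$ be the previous hint, and put
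\begin{align}
p=\mu(g),\qquad h=\min\Big\{1,\frac{\gamma\alpha}{K(1-\alpha)(1-p)}\Big\},
\end{align}
with $h=1$ if $p=1$. A dummy query with label $\ell\neq g$ takes the hint $\ell$ with probability $h$. A real query with label $g$ takes each hint $\ell\neq g$ with probability $\frac{K(1-\alpha)h\mu(\ell)}{\gamma\alpha}$; these probabilities sum to at most $1$. In all other cases the hint is $g$.

Call a hint $\ell\neq g$ a \emph{switch}. It gives $\mu'(\ell)=y$ and $\mu'(g)=x$, and the mass $x$ consists entirely of real queries. The probability of a switch is
\begin{align}
\nu=\min\Big\{\alpha\kappa,\frac{(1-\alpha)(1-p)}y\Big\}.
\end{align}
If there is no switch, the new value $p'=\mu'(g)$ is given by
\begin{align}\label{pupdate}
p'=\frac{1-\alpha}{1-\alpha\kappa}\,p\quad\text{if }h<1,\qquad 1-p'=\frac{\alpha(K-1)}{K(1-\nu)}\quad\text{if }h=1.
\end{align}
In the first case $p'>p$. In the second case, for small $\alpha$, we have $p'\geq y$, and the next query again has $h=1$, because $\nu\leq\alpha\kappa$ and $K-1<\gamma$. Hence the latest hint always has posterior at least $y$.

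It follows that, after the first query, every retrieval of a file other than $g$ is deceived. These retrievals occur at rate $1-\frac1K$. In addition, each switch is a deceived retrieval of file $g$ with conditional probability $x$. Each switch resets $p$ to $y$, so the times between switches are i.i.d. If their mean is $\bar\tau$, the renewal theorem gives $D(\epsilon)=x/\bar\tau$.

Starting from $p=y$, and as long as there is no switch, $h<1$ holds for a deterministic number $n_\alpha$ of queries. By \eqref{pupdate}, $\alpha n_\alpha\to t_*$ as $\alpha\to0$. These queries have $\nu=\alpha\kappa$. After one further query, \eqref{pupdate} gives $\nu\geq\frac{\alpha(1-\alpha)(K-1)}{Ky}$ at all queries until the next switch. The mean time between queries is $\alpha$, and therefore
\begin{align}
\bar\tau\leq\frac{1-(1-\alpha\kappa)^{n_\alpha}}\kappa+(1-\alpha\kappa)^{n_\alpha}\Big(\alpha+\frac{Ky}{(1-\alpha)(K-1)}\Big).
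\end{align}
Since $K\kappa y=\gamma$, the right side tends to $(1+A)/\kappa$. Thus $\liminf_{\alpha\to0}D(\epsilon)\geq\frac{x\kappa}{1+A}=\frac1{K(1+A)}$.

\paragraph{Scheme E (Theorem~\ref{thm:window}).}
Let $\alpha<\frac1K$. A real query takes the new requirement as its hint. A dummy query takes the hint $v$ with probability
\begin{align}
\frac1{1-\alpha}\Big(\frac1K-\alpha\ind\{v\text{ is the latest requirement}\}\Big).
\end{align}
Suppose that the window of the last $m$ requirements is uniform on $[K]^m$ given the earlier hints. It is then uniform at the next query, whether that query is real or dummy. Averaging over the two types, the next hint is uniform and independent of the window. By induction, the window is always uniform given the hints. Also, the latest query is real with conditional probability $\alpha$.

A dummy query with hint $v$ is given the label $v+1$ (modulo $K$) if this index is in the window. Otherwise it is given a label other than $v$, unless the window is $(v,\dotsc,v)$. Then
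\begin{align}
\mu'(v)\leq K^{-m}+\alpha,\qquad \mu'(v+1)\geq1-\Big(1-\frac1K\Big)^m-\alpha.
\end{align}
At a retrieval, the required file is $v$. Taking $\alpha$ small proves both achievability claims of Theorem~\ref{thm:window}.

\section{Converse Proofs}

We fix one database and use two identities. The first is the compensation formula for a marked Poisson process \cite{bremaud}. Let $\Phi(s)\geq0$ and $G(s)\in[K]$ be predictable in the user's filtration, for instance adapted and left-continuous. Then
\begin{align}\label{comp}
\E\sum_i\Phi(T_i)=\E\int_0^\infty\Phi(s)\,ds,\qquad
\E\sum_i\Phi(T_i)\ind\{\theta_i=G(T_i)\}=\frac1K\E\int_0^\infty\Phi(s)\,ds.
\end{align}
The second follows from the definition of $\mu_n$. If $\Psi_n\geq0$ and $k_n\in[K]$ are functions of $\Hc_n$, then
\begin{align}\label{calib}
\E\sum_n\Psi_n\ind\{\Theta_n=k_n\}=\E\sum_n\Psi_n\mu_n(k_n).
\end{align}

\subsection{The Limit of Deception: Theorem~\ref{thm:limit}}

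Since $D(\epsilon)\leq\frac1K$ always holds, assume that $\gamma>K-1$. We use the constants in \eqref{consts}, together with
\begin{align}
f=\frac{A}{K(1+A)},\qquad b=\frac1{(K-1)(1+A)}.
\end{align}
Let $F_t$ be the number of failed retrievals in $(0,t]$. We show that every scheme satisfies
\begin{align}\label{goal}
\E[F_t]\geq ft-b\qquad\text{for all }t\geq0.
\end{align}
This gives $D(\epsilon)\leq\frac1K-f=\frac1{K(1+A)}$, as required. The idea is to follow a guess that changes only when it is beaten by the factor $\gamma$. A retrieval of the guessed file fails unless the guess changes at that moment, and we show that it cannot change often enough.

\emph{Weights.} For $0\leq a\leq t_*$, let
\begin{align}
\varphi(a)=be^{a-t_*},\qquad u(a)=Kf+Kbe^{\kappa(a-t_*)},\qquad \psi(a)=u(a)-\varphi(a),
\end{align}
and let all three functions be constant on $[t_*,\infty)$. Using $Kx\kappa=1$, we find on both sides of $t_*$ that
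\begin{align}\label{ode}
\frac uK-xu'-(\varphi-\varphi')=f,\qquad u'\geq0,\qquad\varphi-\varphi'\geq0.
\end{align}
We have $Kf=b(\gamma+1-K)e^{-\kappa t_*}$ and $e^{-\kappa t_*}=ye^{-t_*}$, so that
\begin{align}\label{bdry}
u(0)=b(\gamma+1)ye^{-t_*}=\gamma\varphi(0).
\end{align}
Hence $\psi(0)\geq0$. Also, $\psi(t_*)=Kf+(K-1)b=1$, and for $0<a<t_*$,
\begin{align}
\psi'(a)=\varphi(a)\big((\gamma+1)e^{(\kappa-1)(a-t_*)}-1\big)\geq\varphi(a)(\gamma-1)\geq0.
\end{align}
Therefore $0\leq\psi\leq1$.

\emph{The guess.} Define a right-continuous process $g(s)\in[K]$ from the log, starting at $g(0)=1$. At the $n$th query, if $\max_k\mu_n(k)\geq\gamma\mu_n(g(S_n-))$, the guess \emph{changes} to the smallest maximizer of $\mu_n$. Otherwise it stays the same. Let $a(s)$ be the time since the last change, or since time $0$ if there has been none. Let $I(s)$ be the indicator that the latest requirement at time $s$ is $g(s)$.

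For the $j$th change, let $\tau_j$ be the value of $a$ just before it. Let $X_j$ and $Y_j$ be the posteriors of the old and the new guess at that query, and let $\hat X_j$ and $\hat Y_j$ be the indicators that its label equals the old and the new guess. Since $\gamma>1$, the two guesses differ. Thus $X_j+Y_j\leq1$, and
\begin{align}\label{XY}
Y_j\geq\gamma X_j,\qquad X_j\leq x.
\end{align}
Below, $i$ ranges over the requirements in $(0,t]$, and $j$ over the changes in $(0,t]$.

\emph{Counting failures.} A retrieval with $\theta_i=g(T_i-)$ either fails or coincides with a change that has $\hat X_j=1$. As $0\leq\psi\leq1$,
\begin{align}
F_t\geq\sum_i\psi(a(T_i-))\ind\{\theta_i=g(T_i-)\}-\sum_j\psi(\tau_j)\hat X_j.
\end{align}
Taking expectations with \eqref{comp} and \eqref{calib} gives
\begin{align}\label{count}
\E[F_t]\geq\E\int_0^t\frac{\psi(a(s))}K\,ds-\E\sum_j\psi(\tau_j)X_j.
\end{align}

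\emph{Counting changes.} Let $J(s)=\varphi(a(s))I(s)\in[0,b]$. We separate its continuous variation, the effect of new requirements, and the effect of changes. When a requirement and a change coincide, we apply the requirement first. This gives
\begin{align}
J(t)-J(0)&=\int_0^t\varphi'(a(s))I(s)\,ds+\sum_i\varphi(a(T_i-))\big(\ind\{\theta_i=g(T_i-)\}-I(T_i-)\big)\nonumber\\
&\quad+\sum_j\big(\varphi(0)\hat Y_j-\varphi(\tau_j)\hat X_j\big).
\end{align}
All sums are integrable, since the expected number of queries is finite. Take expectations with \eqref{comp} and \eqref{calib}, and use $I\leq1$ and $\varphi-\varphi'\geq0$, to obtain
\begin{align}\label{pot}
b\geq\E\int_0^t\Big(\frac\varphi K-(\varphi-\varphi')\Big)(a(s))\,ds+\E\sum_j\big(\varphi(0)Y_j-\varphi(\tau_j)X_j\big).
\end{align}

We now add \eqref{count} and \eqref{pot}. By \eqref{bdry}, \eqref{XY} and the monotonicity of $u$, the terms due to changes satisfy
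\begin{align}
\sum_j\big(\varphi(0)Y_j-u(\tau_j)X_j\big)\geq-x\sum_j\big(u(\tau_j)-u(0)\big)\geq-x\int_0^tu'(a(s))\,ds.
\end{align}
Consequently, by \eqref{ode},
\begin{align}
\E[F_t]+b\geq\E\int_0^t\Big(\frac uK-xu'-(\varphi-\varphi')\Big)(a(s))\,ds=ft.
\end{align}
This is \eqref{goal}. With Schemes~C and~D, it proves Theorem~\ref{thm:limit}.

\subsection{The Posterior of the Required File: Theorem~\ref{thm:window}}

\begin{lemma}\label{lem:floor}
Consider the model with window $m$, and let $0<x<K^{-m}$. There are $t,\eta>0$ such that, for every scheme and every $s\geq0$, the expected number of retrievals in $(s,s+t]$ at which the required file has posterior greater than $x$ is at least $\eta$.
\end{lemma}

We prove Lemma~\ref{lem:floor} in the Appendix. It shows that the posterior of the required file exceeds $x$ at a long-run fraction of at least $\eta/t$ of the retrievals. At a retrieval that is deceived with margin $\epsilon>0$, this posterior is at most $\frac1{\gamma+1}$. Taking $x=\frac1{\gamma+1}$ rules out perfect deception for $\gamma>K^m-1$. With Scheme~E, this proves Theorem~\ref{thm:window}.

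\subsection{The Capacity: Theorem~\ref{thm:cap}}

By \cite{PIR}, an undetectable scheme with query rate $\rho$ has rate at most $\CP/\rho$. It thus suffices to bound $\rho$ from below.

\emph{Part (a).} Let $\epsilon>0$, and let $p=\max_k\mu_n(k)$. The files with posterior at most $p/\gamma$ have total posterior at most
\begin{align}
\min\Big\{1-p,\frac{(K-1)p}\gamma\Big\}\leq\frac{K-1}{K-1+\gamma}.
\end{align}
For $\epsilon=0$, the prediction is wrong with conditional probability $1-p\leq\frac{K-1}K$. In both cases, summing over the queries gives
\begin{align}\label{rhoa}
P_e(\epsilon)\leq\rho\,\frac{K-1}{K-1+\gamma}.
\end{align}
With $P_e(\epsilon)\geq1-\frac1K+d$, this is the upper bound in \eqref{capa}.

\emph{Part (b).} We first show that the posterior limits the labels of the next dummy query. Let $\tau=S_{n+1}-S_n$. The process $e^s\ind\{\text{no requirement in }(S_n,S_n+s]\}$, $s\geq0$, is a nonnegative martingale for the user, starting from $1$. If query $n+1$ is a dummy, this process equals $e^\tau$ at $s=\tau$, and $\Theta_{n+1}=\Theta_n$. Optional stopping therefore gives, for every $k$,
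\begin{align}\label{supply}
\E\big[e^\tau\ind\{\text{query $n+1$ is a dummy with label }k\}\,\big|\,\Hc_n\big]\leq\mu_n(k).
\end{align}

Suppose, for a contradiction, that $P_e(\epsilon)=1$ and $\rho<\frac K{K-\gamma}$. Then $\frac\gamma K\int_0^\infty e^{(1-\rho)s}ds>1-\frac\gamma K$. We can thus choose $0<x<\frac1K$ and $t_0<\infty$ such that
\begin{align}
\eta_0=\frac\gamma K\int_0^{t_0}e^{(1-\rho)s}\,ds-(1-\gamma x)>0.
\end{align}
Call query $n$ \emph{peaked} if $\max_k\mu_n(k)>\gamma x$. A deceived retrieval at which the required file has posterior greater than $x$ is peaked. Since $\E[F_t]=o(t)$, Lemma~\ref{lem:floor} with $m=1$ shows that the expected number of peaked queries in $(0,t]$ grows at least linearly in $t$.

Let query $n$ be peaked, and let $k$ be the smallest maximizer of $\mu_n$. For query $n+1$, we claim that
\begin{align}\label{need}
\gamma P(\text{real},\Theta_{n+1}=k\mid\Hc_{n+1})&\leq P(\text{dummy},\Theta_{n+1}\neq k\mid\Hc_{n+1})\nonumber\\
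&\quad+\gamma P(\text{failed retrieval}\mid\Hc_{n+1}).
\end{align}
If $\max_\ell\mu_{n+1}(\ell)<\gamma\mu_{n+1}(k)$, a retrieval of file $k$ fails, and \eqref{need} holds. Otherwise, a maximizer $\ell$ of $\mu_{n+1}$ differs from $k$, and the left side is at most $\mu_{n+1}(\ell)$. A query with label $\ell$ is either a dummy or a failed retrieval, so \eqref{need} holds again.

Multiply \eqref{need} by $e^\tau\ind\{\tau\leq t_0\}$, and take the expectation given $\Hc_n$. Undetectability gives $P(\tau>s\mid\Hc_n)=e^{-\rho s}$. By \eqref{comp}, the left side becomes $\frac\gamma K\int_0^{t_0}e^{(1-\rho)s}ds$. By \eqref{supply}, the first term on the right becomes at most $1-\mu_n(k)<1-\gamma x$. Hence
\begin{align}
P(\text{query $n+1$ is a failed retrieval}\mid\Hc_n)\geq\frac{\eta_0}{\gamma e^{t_0}}.
\end{align}
We sum this over the peaked queries in $(0,t]$, at most one of which has its successor after time $t$. It follows that $\E[F_t]$ grows at least linearly, which is a contradiction. Thus $\rho\geq\frac K{K-\gamma}$. With Schemes~A, B and~C, this proves Theorem~\ref{thm:cap}.

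\subsection{Proof of Remark~\ref{rem:timing}}\label{sec:timing}

In \cite{DIR}, a real query is drawn afresh from a fixed table for the required file. A dummy query with label $k$ asks for a single block of file $k$. Let $\mathcal{Q}_k$ be the set of such single-block queries; these sets are disjoint. Suppose that the log is Poisson with rate $\rho$ and has i.i.d. queries that are independent of the times. If $\rho=1$, then \eqref{rhoa}, which uses only the query rate, gives $D(0)\leq0$.

Let $\rho>1$. Given $\Hc_n$, the event that the next query comes after a gap $s$ and lies in $\mathcal{Q}_k$ has a density that is a fixed multiple of $e^{-\rho s}$. By \eqref{comp}, the same holds for the part of this event in which the query is real. Hence a dummy query with label $k$ comes next with density $b_ke^{-\rho s}$, where the constants $b_k$ do not depend on the log and sum to $\rho-1$. Now \eqref{supply} gives $\mu_n(k)\geq\frac{b_k}{\rho-1}$. Both sides sum to $1$ over $k$, so equality holds for every $n\geq0$. Thus $\mu_n=\mu_0$ is uniform, and $D(0)=0$.

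\section{Discussion and Conclusions}

We studied DIR from databases that keep their complete logs, for independent uniform requirements with Poisson arrivals. When dummy queries stand for the latest requirement and $K\geq3$, the databases can be made wrong at every retrieval, undetectably, at any rate below $(1-\frac1K)\CP$. Their memory limits how confidently wrong they can be made. The posterior ratio that can be enforced at every retrieval is exactly $K-1$, and \eqref{dmax} gives the optimal deception beyond it. Allowing dummy queries for the last $m$ requirements raises this threshold to $K^m(1-o(1))$ as $m\to\infty$.

The proof of Theorem~\ref{thm:limit} also describes a defense. A database can keep its prediction until another file becomes $\gamma$ times as likely, for some $\gamma>K-1$. The posterior of its prediction is then always within a factor $\gamma$ of the largest one. The failures counted in \eqref{goal} are retrievals at which this prediction is correct, so it is correct at a long-run fraction of at least $\frac A{K(1+A)}$ of the retrievals.

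Three features of the model delimit the results. First, as in \cite{DIR}, the database predicts the label of each query without conditioning on the query being real. An observer that optimizes for real retrievals alone can always fall back on a blind guess; the same point is made about informed eavesdroppers in \cite{han}. Second, Theorem~\ref{thm:cap} concerns schemes whose logs look like PIR, whereas the impossibility statements in Theorems~\ref{thm:limit} and~\ref{thm:window} hold for all schemes. Third, Schemes~B, C and~D use a real-valued tag to make the log exactly i.i.d. Sending the hint itself gives the same posteriors and rates with a finite upload, so the value of $d_{\max}$ does not depend on this idealization.

For $\epsilon>0$, we have not determined the capacity for $\frac{K-1}{K(K-1+\gamma)}<d<d_{\max}(\epsilon)$. Formula \eqref{capa} does not extend to all $d$, since at $d=\frac1K$ it is strictly larger than \eqref{capb}. Correlated requirements, and users who know their requirements in advance, are further directions.

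\appendix

\section{Proof of Lemma~\ref{lem:floor}}

Let $\kappa=\frac1{Kx}>1$, and fix $s\geq0$ and $t>0$. Call query $n$ \emph{low} if $\mu_n(1)\leq x$. Let $s+\tau$ be the time of the first low query after $s$, with $\tau=\infty$ if there is none, and write $\sigma=\min\{\tau,t\}$. Let $F$ be the number of retrievals of file $1$ in $(s,s+t]$ that are not low. It suffices to bound $\E[F]$ from below.

Let $\mathcal{R}$ be the event that $\tau\leq t$ and the query at $s+\tau$ is real with label $1$. Let $\mathcal{D}$ be the event that $\tau\leq t$ and this query is a dummy with label $1$. For every $c>0$, \eqref{calib} gives
\begin{align}\label{app1}
\E[e^{c\tau};\mathcal{R}]+\E[e^{c\tau};\mathcal{D}]\leq x\,\E[e^{c\tau};\tau\leq t].
\end{align}
Every retrieval of file $1$ in $(s,s+\sigma]$ is either counted in $F$ or is the query at $s+\tau$. Thus, by \eqref{comp},
\begin{align}\label{app2}
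\frac{\E[e^{c\sigma}]-1}{Kc}=\E\sum_{s<T_i\leq s+\sigma}e^{c(T_i-s)}\ind\{\theta_i=1\}\leq\E[e^{c\tau};\mathcal{R}]+e^{ct}\E[F].
\end{align}
Combining \eqref{app1} and \eqref{app2},
\begin{align}\label{app3}
0\leq\E[e^{c\tau};\mathcal{D}]\leq x\,\E[e^{c\tau};\tau\leq t]-\frac{\E[e^{c\sigma}]-1}{Kc}+e^{ct}\E[F].
\end{align}
For $c=\kappa$, we have $\frac1{Kc}=x$, and \eqref{app3} yields
\begin{align}\label{app4}
P(\tau>t)\leq e^{-\kappa t}+\frac{\E[F]}x.
\end{align}
For $c=1$, we use $\frac1K\geq x$ and $\E[e^\sigma]\geq1$ to obtain
\begin{align}\label{app5}
\E[e^\tau;\mathcal{D}]\leq x+e^t\,\E[F].
\end{align}

Let $\mathcal{B}$ be the event that the last $m$ requirements at time $s$ all equal $1$ and that no requirement arrives in $(s,s+t]$. Then $P(\mathcal{B})=K^{-m}e^{-t}$. On $\mathcal{B}$, every query in $(s,s+t]$ is a dummy with label $1$. Hence, on $\mathcal{B}\cap\{\tau\leq t\}$, the event $\mathcal{D}$ occurs and no requirement arrives in $(s+\tau,s+t]$. The strong Markov property of the Poisson process at $s+\tau$ gives
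\begin{align}
K^{-m}e^{-t}\leq\E[e^{-(t-\tau)};\mathcal{D}]+P(\tau>t).
\end{align}
Substituting \eqref{app4} and \eqref{app5}, we conclude that
\begin{align}
\Big(1+\frac1x\Big)\E[F]\geq(K^{-m}-x)e^{-t}-e^{-\kappa t}.
\end{align}
Since $x<K^{-m}$ and $\kappa>1$, the right side is positive for large $t$. It depends neither on $s$ nor on the scheme, which proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{original}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
\newblock Private information retrieval.
\newblock {\em Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{PIR}
H.~Sun and S.~A. Jafar.
\newblock The capacity of private information retrieval.
\newblock {\em IEEE Transactions on Information Theory}, 63(7):4075--4088, 2017.

\bibitem{leaky}
I.~Samy, M.~Attia, R.~Tandon, and L.~Lazos.
\newblock Asymmetric leaky private information retrieval.
\newblock {\em IEEE Transactions on Information Theory}, 67(8):5352--5369, 2021.

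\bibitem{weak}
H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell~i Amat, and E.~Yaakobi.
\newblock Multi-server weakly-private information retrieval.
\newblock {\em IEEE Transactions on Information Theory}, 68(2):1197--1219, 2022.

\bibitem{DIR}
S.~Vithana and S.~Ulukus.
\newblock Deceptive information retrieval.
\newblock {\em Entropy}, 26(3):244, 2024. arXiv:2307.04727.

\bibitem{forgery}
D.~Rebollo-Monedero, J.~Parra-Arnau, and J.~Forn\'e.
\newblock An information-theoretic privacy criterion for query forgery in information retrieval.
\newblock arXiv:1111.4045, 2011.

\bibitem{onoff}
C.~Naim, F.~Ye, and S.~El Rouayheb.
\newblock {ON-OFF} privacy with correlated requests.
\newblock In {\em IEEE ISIT}, 2019.

\bibitem{cachin}
C.~Cachin.
\newblock An information-theoretic model for steganography.
\newblock {\em Information and Computation}, 192(1):41--56, 2004.

\bibitem{covert}
R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr.
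\newblock Covert communications on {P}oisson packet channels.
\newblock arXiv:1610.00381, 2016.

\bibitem{KG}
E.~Kamenica and M.~Gentzkow.
\newblock Bayesian persuasion.
\newblock {\em American Economic Review}, 101(6):2590--2615, 2011.

\bibitem{ely}
J.~C. Ely.
\newblock Beeps.
\newblock {\em American Economic Review}, 107(1):31--53, 2017.

\bibitem{RSV}
J.~Renault, E.~Solan, and N.~Vieille.
\newblock Optimal dynamic information provision.
\newblock {\em Games and Economic Behavior}, 104:329--349, 2017.

\bibitem{twostates}
G.~Ashkenazi-Golan, P.~Hern\'andez, Z.~Neeman, and E.~Solan.
\newblock Markovian persuasion with two states.
\newblock arXiv:2209.06536, 2022.

\bibitem{bremaud}
P.~Br\'emaud.
\newblock {\em Point Processes and Queues: Martingale Dynamics}.
\newblock Springer, 1981.

\bibitem{han}
B.~Han, Y.~Zhu, Y.~Zhao, R.~F. Schaefer, Y.~L. Guan, and H.~D. Schotten.
\newblock All or a fake: A case for deceptive security.
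\newblock arXiv:2612.02931, 2026.

\end{thebibliography}

\end{document}
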